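# OPTIMAL RUNNING TIME TAILS FOR BLACK BOX DISCRETE LOG-CONCAVE GENERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devroye's Bessel generators work for all discrete log-concave laws, given the mode and a rough scale. We determine how light the tail of the number $T$ of black box calls can be for exact generators of this generality. If the box returns unnormalized probabilities, the optimal uniform bound on $\mathbb P\{T\ge t\}$ is $t^{-2t}e^{O(t)}$. The lower bound holds near every Bessel law whose mode is large compared with $t^2$, even if a fixed number of moments are known exactly. With the normalization constant, 21 calls always suffice. If the box returns only ratios of consecutive probabilities, the optimal tail is geometric, with or without the normalization constant.

**Keywords and phrases.** Random variate generation. Bessel distribution. Log-concavity. Adaptive rejection. Lower bounds.

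**Mathematics Subject Classifications:** Primary 65C10. Secondary 68Q17.

## Introduction

The Bessel law with parameters $\nu>-1$ and $a>0$ has probabilities

$$p_n=\frac{(a/2)^{2n+\nu}}{I_\nu(a)\,n!\,\Gamma(n+\nu+1)},\qquad n\ge0 .$$

Devroye (2002) gave three rejection algorithms for it. The first uses the normalization constant $I_\nu(a)$. The second uses two moments instead, obtained from $I_{\nu+1}(a)/I_\nu(a)$. The third needs only a bound on a moment. All three evaluate unnormalized probabilities through $\Gamma$, and their correctness rests on log-concavity alone. In expected time, giving up the normalization constant costs only a constant factor. We show that the cost appears in the tail of the running time, and we measure it. We do the same for giving up $\Gamma$.

A law $p$ on the integers is log-concave if its support is an interval and $p_n^2\ge p_{n-1}p_{n+1}$. Let $m$ be a mode, and put

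$$f_n=p_n/p_m,\qquad Z=\sum_n f_n=1/p_m .$$

A *scale* is an integer $L$ with $Z\le L\le500Z$. A generator receives $m$, a scale, possibly some further numbers, and one of two black boxes.

- The *value box* returns $f_n$. For the Bessel law, this involves $\Gamma$.
- The *step box* returns $p_n/p_{n-1}$ if $n>m$, and $p_n/p_{n+1}$ if $n<m$, where $0/0=0$. For the Bessel law, these ratios are rational functions of $n$ on the support.

The generator may use arbitrary computations and random numbers. It must halt almost surely and return a variate $X$ with law exactly $p$, for every log-concave $p$ consistent with its input. Let $T$ be the number of calls to the box. For fixed $k\ge2$, we prove that the best possible value of $\sup_p\mathbb P\{T\ge t\}$ behaves as follows as $t\to\infty$.

| | mode and scale | also $k$ moments | also $k$ moments and $p_m$ |
|---|---|---|---|
| value box | $t^{-2t}e^{O(t)}$ | $t^{-2t}e^{O(t)}$ | $0$ for $t>21$ |
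| step box | $e^{-\Theta(t)}$ | $e^{-\Theta(t)}$ | $e^{-\Theta(t)}$ |

The lower bounds (Theorems 1 and 2) hold even for generators designed for one value of $t$. Each upper bound (Theorems 3 to 5) is attained by a single generator for all $t$. The lower bounds concern black box methods, and do not rule out a faster formula special to the Bessel family.

The closest earlier work is Devroye (2026), who obtains bounded time for normalized log-concave densities from the acceptance-complement method of Kronmal and Peterson (1981). Our Theorem 3 is the discrete version of his argument, included for comparison. Greaves (2026) and Devroye (2026) also keep bounded time without computing the normalization constant of the gamma law. Theorem 1 shows that no such device exists for the whole discrete log-concave class.

The lower bounds of Chewi et al. (2022a, 2022b) concern situations in which no scale is given. Achddou et al. (2019) study minimax rejection rates for Hölder densities. Gradient-only samplers with geometric tails are known under regularity conditions (see Chen et al., 2026). We know of no earlier tail lower bound for either box, nor of an earlier uniform bound of order $t^{-2t}e^{O(t)}$.

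## Main properties

Below, $c,C$ are positive absolute constants, and $c_k,C_k$ are positive constants that depend only on $k$. Their values may change from line to line.

LEMMA 1 (DEVROYE, 1987, 2002). *Let $p$ be log-concave, and let $\sigma^2=\sum_n(n-m)^2p_n$. Then*

$$f_n\le e^{1-|n-m|/Z},\qquad Z\le\max(3,\sigma\sqrt{648}),\qquad \sigma\le Z\sqrt{28+4e}.$$

Thus $f_n\le e^{1-|n-m|/L}$ for every scale $L$. Also, $\lceil\max(3,\sigma\sqrt{648})\rceil$ is a scale, so laws that share a mode and two moments have a common scale.

LEMMA 2. *Let $X$ have a Bessel law with mode $m\ge16$, and let $w=\lfloor\sqrt m\rfloor$. Then $e^{-3}w\le Z\le21w$, and $\mathbb E|X-m|^j\le C_kw^j$ for $0\le j\le k$. For $m\le n\le m+w$,*

$$p_n\ge\frac cw,\qquad \kappa_n\stackrel{\rm def}=\log\frac{p_n^2}{p_{n-1}p_{n+1}}\ge\frac1{2m}.$$

PROOF. Put $s_n=\log(p_{n-1}/p_n)$. Then $s_m\le0\le s_{m+1}$, and

$$\kappa_n=s_{n+1}-s_n=\log\Big(1+\frac1n\Big)+\log\Big(1+\frac1{n+\nu}\Big).$$

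This lies between $1/(n+1)$ and $3/n$ for $n\ge2$. Hence $s_{m+j}\le3j/m$, and $f_n\ge e^{-3}$ on $[m,m+w]$.

On $[m-w,m+w]$ we have $\kappa_n\ge1/(2m)$, so $-\log f_{m\pm w}\ge w(w-1)/(4m)\ge1/9$. By log-concavity, $f_n\le e^{-|n-m|/(9w)}$ when $|n-m|\ge w$. The remaining claims follow by summation. $\square$

The next lemma is the parity argument for decision trees (see Rivest and Vuillemin, 1976, and Buhrman and de Wolf, 2002), applied to a generator. Nacu and Peres (2005) use a related link between polynomials and running time tails. For $\omega\in\{0,1\}^t$, write $|\omega|=\sum_i\omega_i$.

LEMMA 3. *Let a generator, with one fixed input, be exact for the laws $p^\omega$, $\omega\in\{0,1\}^t$. Assume that the answer of the box at each integer depends on at most one coordinate of $\omega$. Then, for every set $S$ of integers,*

$$\max_\omega\mathbb P_\omega\{T\ge t\}\ge2^{-t}\Big|\sum_\omega(-1)^{|\omega|}p^\omega(S)\Big| .$$

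PROOF. Fix the random numbers of the generator. If the run on $\omega$ halts with $T<t$, some coordinate has not been consulted. Flipping the first such coordinate leaves the run unchanged. This is an involution on $\{\omega:T<t,\ X\in S\}$ that reverses the parity of $|\omega|$. Averaging over the random numbers gives

$$\sum_\omega(-1)^{|\omega|}\mathbb P_\omega\{T<t,\ X\in S\}=0 .$$

By exactness, the sum in the lemma therefore equals $\sum_\omega(-1)^{|\omega|}\mathbb P_\omega\{T\ge t,\ X\in S\}$. $\square$

Now let $m=0$, and let $Q$ be a finite set of integers that contains $0$. Define $u^Q_n$ as the smallest of the following numbers:

- $e^{1-|n|/L}$;
- $f_x$, for $x\in Q$ between $0$ and $n$ inclusive;
- $f_x(f_y/f_x)^{(n-x)/(y-x)}$, for $x<y$ in $Q$ with $f_x,f_y>0$ and $n\notin[x,y]$.

By Lemma 1 and log-concavity, $f\le u^Q\le1$. Moreover, $u^Q=f$ on $Q$, and enlarging $Q$ can only lower $u^Q$.

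LEMMA 4. *Let $d\ge0$ be an integer, let $\epsilon=8^{-d-1}$, and let $\alpha\ge0$ satisfy $f_\alpha>\epsilon$. Then $\{1,\dots,\alpha\}$ splits into an exceptional set of size at most $C4^{-d}L$ and at most $C2^d$ intervals, called cells, with the following property. Whenever a cell $J$ contains three points of $Q$,*

$$\sum_{n\in J}(u^Q_n-f_n)\le C8^{-d}L .$$

PROOF. For $1\le n\le\alpha$, put

$$s_n=\log(f_{n-1}/f_n),\qquad r_n=1+Ls_n,\qquad \Phi_n=n/L-\log f_n .$$

These sequences are nonnegative and nondecreasing, and $\Phi$ has increments $r_n/L$. Lemma 1 gives $f_n^2\le e^{1-\Phi_n}$, so $\Phi_n\le1+2\log(1/\epsilon)$.

Call $n$ exceptional if $r_n>1/\epsilon$, which implies $s_n>1/(2\epsilon L)$. The $s_n$ sum to less than $\log(1/\epsilon)$, so there are at most $2\epsilon L\log(1/\epsilon)\le C4^{-d}L$ exceptional points.

Cut the remaining interval wherever one of the monotone sequences

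$$\lfloor\Phi_n\rfloor,\qquad\lfloor\log_2r_n\rfloor,\qquad\lfloor2^de^{-\Phi_n/4}\rfloor,\qquad\lfloor2^d/r_n\rfloor$$

changes. This produces at most $C2^d$ cells. Consider a cell $J=[x,y]$, and put $\ell=y-x$. The four sequences give, in turn,

$$\frac{\ell r_x}L\le\Phi_y-\Phi_x\le1,\qquad r_y\le2r_x,$$

$$e^{-\Phi_x/4}(\Phi_y-\Phi_x)\le5\cdot2^{-d},\qquad\frac{r_y-r_x}{r_x^2}\le2^{1-d}.$$

It follows that $f_x(\ell r_x/L)^2\le C4^{-d}$, and that $\theta\stackrel{\rm def}=\ell(r_y-r_x)/L\le1$.

Let $n\in J\setminus Q$. Two of the three points of $Q$ lie on the same side of $n$. All secant slopes of $-\log f$ within $J$ belong to $[s_x,s_y]$, so extrapolation from those two points gives $u^Q_n\le f_ne^\theta\le f_n+2f_x\theta$. As $J$ has at most $2\ell$ points,

$$\sum_{n\in J}(u^Q_n-f_n)\le4\ell f_x\theta=4Lf_x\Big(\frac{\ell r_x}L\Big)^2\frac{r_y-r_x}{r_x^2}\le C8^{-d}L.\quad\square$$

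## Lower bound for the value box

We hide $t$ bits in small bumps on a Bessel law. Each value reveals at most one bit, and the moments reveal none. The normalization constant couples all of them.

THEOREM 1. *For each $k\ge2$ there is a $c_k>0$ with the following property. Let $t\ge1$, and let $p$ be a Bessel law with mode $m\ge t^2/c_k$. Let $\mathcal N$ be the class of log-concave laws $p'$ that have mode $m$, have the same first $k$ moments as $p$, and satisfy $|p'_n-p_n|\le p_n/t^2$ for all $n$. Consider any generator that is exact on $\mathcal N$, knows $p$, $k$ and $t$, and learns about $p'$ only through the value box. Then, for some law in $\mathcal N$,*

$$\mathbb P\{T\ge t\}\ge(c_k/t)^{2t}.$$

PROOF. Let $w=\lfloor\sqrt m\rfloor$ and $z(n)=(n-m)/w$. Expectations refer to a variate $X$ with law $p$.

*The bumps.* Let $\Lambda_0,\dots,\Lambda_k$ be the Lagrange polynomials of degree $k$ for the nodes $z_l=(l+1)/(k+2)$, $0\le l\le k$. Choose $0<\eta<1/(2k+4)$, depending only on $k$, such that

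$$\sum_j|\Lambda_j(z)-1_{[j=l]}|\le\tfrac12\quad\text{whenever }|z-z_l|\le\eta. \tag{1}$$

Zone $l$ consists of the integers $n$ with $|z(n)-z_l|\le\eta$. The zones are disjoint subsets of $(m,m+w)$.

For $c_k$ small enough, we have $m\ge16$ and $\eta w\ge4t$. Put $b=\lfloor\eta w/t\rfloor$. In zone $l$, choose $t$ disjoint blocks of $b$ consecutive integers. If the $i$-th block starts at $x$, let $\phi_{il}(n)=\sin^2(\pi(n-x)/b)$ on that block, and let $\phi_{il}=0$ elsewhere. Since $\sum_n\phi_{il}(n)=b/2$, Lemma 2 gives

$$M_{il}\stackrel{\rm def}=\mathbb E\,\phi_{il}(X)\ge cb/w\ge c_k/t .$$

*Matching the moments.* Fix $i$, and consider the matrix

$$A_{jl}=\mathbb E\{\phi_{il}(X)\Lambda_j(z(X))\}/M_{il}.$$

By (1), it is within $1/2$ of the identity in the $\ell_1$ operator norm. By Lemma 2, $|\mathbb E\Lambda_j(z(X))|\le C_k$. Hence the system $\sum_lA_{jl}\gamma_{il}=\mathbb E\Lambda_j(z(X))$, $0\le j\le k$, has a solution with $|\gamma_{il}|\le C_k$. The function $h_i=\sum_l\gamma_{il}\phi_{il}/M_{il}$ satisfies

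$$\mathbb E\{h_i(X)q(X)\}=\mathbb E\,q(X) \tag{2}$$

for all polynomials $q$ of degree at most $k$.

Let $\epsilon=\delta/t^3$, where $\delta\in(0,1)$ will depend only on $k$. Define

$$H=\epsilon\sum_i\omega_ih_i,\qquad p^\omega_n=\frac{p_n(1+H_n)}{1+\epsilon|\omega|}.$$

By (2), $p^\omega$ sums to one and has the same first $k$ moments as $p$.

*Membership of $\mathcal N$.* The blocks are disjoint, so $|H_n|\le C_k\delta/t^2$. Each $\phi_{il}$ extends to a $C^1$ function supported on $[x,x+b]$, with second derivative at most $2\pi^2/b^2$ in absolute value. Thus $\Delta_n=H_{n+1}-2H_n+H_{n-1}$ vanishes outside $[m,m+w]$, and

$$|\Delta_n|\le C_k\delta/(tb)^2\le C_k\delta/m .$$

Take $\delta$ so small that $|H_n|+\epsilon t\le1/(2t^2)$ and $|\Delta_n|\le1/(4m)$. Then $|p^\omega_n-p_n|\le p_n/(2t^2)$. Furthermore,

$$(1+H_{n-1})(1+H_{n+1})\le(1+H_n+\Delta_n/2)^2\le(1+H_n)^2e^{2|\Delta_n|}.$$

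As $2|\Delta_n|\le\kappa_n$ by Lemma 2, $p^\omega$ is log-concave. Since $H_n=0$ for $n\le m+1$, the point $m$ is still a mode. So $p^\omega\in\mathcal N$.

*The alternating sum.* The value box returns $f_n(1+H_n)$, which involves at most one coordinate of $\omega$. Let $S=\{n:0\le z(n)<z_0-\eta\}$. Then $p(S)\ge c_k$ by Lemma 2, and $p^\omega(S)=p(S)/(1+\epsilon|\omega|)$. Finally,

$$\sum_\omega\frac{(-1)^{|\omega|}}{1+\epsilon|\omega|}=\int_0^1(1-v^\epsilon)^t\,dv=\frac{t!\,\epsilon^t}{\prod_{j=1}^t(1+j\epsilon)}\ge\Big(\frac\delta{2et^2}\Big)^t.$$

Lemma 3 completes the proof. $\square$

The generator in Theorem 1 knows $p'_m$ to relative accuracy $t^{-2}$. Hence an approximation of the normalization constant with any fixed positive relative error leaves the lower bound intact for all large $t$.

## Lower bound for the step box

With the step box, even the exact normalization constant does not help. We hide one bit at each of $t$ geometrically spaced distances from the foot of a triangular law. Each bit multiplies the mass near the foot by a fixed factor.

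THEOREM 2. *For each $k\ge2$ there is a $c_k\in(0,1)$ with the following property. For every $t\ge1$, every generator that uses the step box and receives the mode, a scale, the first $k$ moments and $p_m$ has*

$$\mathbb P\{T\ge t\}\ge c_k^{\,t}$$

*for some log-concave law.*

PROOF. Put $M_i=4^i(k+2)$ and $m=M_{t+1}$. Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Write $\nabla F(x)=F(x)-F(x-1)$. For $1\le i\le t$, define

$$F_i(x)=\frac{x(x+1)\cdots(x+k+1)}{(k+2)!}\,\chi(x/M_i),\qquad g_i=\nabla^{k+1}F_i .$$

For integers $n\ge0$, these functions have three properties.

(a) $g_i(n)=n$ if $n\le M_i$, and $g_i(n)=0$ if $n\ge3M_i$.

(b) $|\nabla^jg_i(n)|\le C_kM_i^{1-j}$ for $j=0,1,2$. Indeed, $\nabla^rF_i$ is an average of the derivative $F_i^{(r)}$, and $|F_i^{(r)}|\le C_kM_i^{k+2-r}$ on $[-M_i,\infty)$ for $r\le k+3$.

(c) $\sum_{n\ge1}g_i(n)q(n)=0$ for all polynomials $q$ of degree at most $k$. Indeed, $F_i$ vanishes at $0,-1,\dots,-k-1$. So $g_i(n)1_{[n\ge1]}$ is the $(k+1)$-st difference of the finitely supported sequence $F_i(n)1_{[n\ge1]}$, and we may sum by parts.

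For a small $\epsilon>0$ depending only on $k$, let

$$p^\omega_n=\frac{2n}{m(m+1)}\prod_{i=1}^t\Big(1+\epsilon\omega_i\frac{g_i(n)}n\Big),\qquad1\le n\le m,$$

and let $p^\omega_n=0$ elsewhere. If $i<j$ and $g_i(n)\ne0$, then $g_j(n)/n=1$ by (a). Expanding the product therefore shows that $p^\omega_n-2n/(m(m+1))$ is a linear combination of the $g_i(n)$. By (c), all $p^\omega$ sum to one and have the same first $k$ moments. By (a), $p^\omega_m=2/(m+1)$.

Put $J_1=[1,M_2]$, and $J_i=[3M_{i-1},M_{i+1}]$ for $2\le i\le t$. Any three consecutive integers of $[1,m]$ lie in a single $J_i$. On $J_i$, by (a), $p^\omega_n$ is a positive constant times

$$G_n=n+\epsilon\omega_ig_i(n).$$

By (b), for small $\epsilon$ we have $\nabla G_n\ge1/2$ for all $n\ge1$, and $0<G_n\le5M_i$ on $J_i$. Moreover, on $J_i$,

$$G_n^2-G_{n-1}G_{n+1}=\nabla G_n\,\nabla G_{n+1}-G_n\nabla^2G_{n+1}\ge\tfrac14-C_k\epsilon\ge0 .$$

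Thus $p^\omega$ is a log-concave law with mode $m$, and each answer of the step box involves at most one coordinate of $\omega$. All these laws can be given the same input.

Take $S=\{1,\dots,M_1\}$. Then

$$p^\omega(S)=\frac{M_1(M_1+1)}{m(m+1)}\prod_i(1+\epsilon\omega_i),$$

and the first factor is at least $16^{-t}$. Lemma 3 gives $\max_\omega\mathbb P_\omega\{T\ge t\}\ge(\epsilon/32)^t$. $\square$

## Random variate generation

We give three generators, in decreasing order of what they require. We translate so that $m=0$. Each occurrence of $U$ in an algorithm is a new uniform $[0,1]$ variate.

THEOREM 3. *Given the mode, $p_m$ and the value box, every log-concave law can be generated with $T\le21$.*

PROOF. We follow Devroye (2026). Let $h=\lceil Z/4\rceil$, and call the box at $\pm h,\dots,\pm10h$. At these points and at $0$, put $u=v=f$. Between neighboring grid points, let $u$ be the larger and $v$ the smaller of the two values. For $|n|>10h$, put $u_n=e^{1-|n|/Z}$ and $v_n=0$. Then $v\le f\le u$, and telescoping gives

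$$A\stackrel{\rm def}=\sum_n(u_n-v_n)\le2(h-1)+2Ze^{-3/2}<Z .$$

```
if U < A/Z then
    generate Y with probabilities proportional to u − v.
    if U (u_Y − v_Y) ≤ f_Y − v_Y then return Y.
return a variate with probabilities proportional to v.
```

The first exit returns $n$ with probability $(f_n-v_n)/Z$. The second exit is reached with probability $\sum_jv_j/Z$, and so contributes $v_n/Z$. $\square$

Without $p_m$, we use derivative-free adaptive rejection (Gilks, 1992; see also Gilks and Wild, 1992, and Sheldon, 2013, for the discrete case). We add occasional bisections to locate sudden drops of $f$.

```
Q ← {0}.
for j = 1, 2, ... do
    if j = 2^d for an integer d ≥ 0 then
        ε ← 8^(−d−1), α ← 0, β ← ⌈L(1 + log(1/ε))⌉.
        call the box at β, and add β to Q.
        while β − α − 1 > εL do
            x ← ⌊(α + β)/2⌋; call the box at x, and add x to Q.
            if f_x > ε then α ← x else β ← x.
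        carry out the mirror image of this search on the negative side.
    generate Y with probabilities proportional to u^Q.
    call the box at Y.
    if U u^Q_Y ≤ f_Y then return Y else add Y to Q.
```

THEOREM 4. *For every log-concave law, given the mode and a scale, this generator is exact and satisfies*

$$\mathbb P\{T\ge t\}\le(C/t)^{2t},\qquad t\ge1 .$$

PROOF. Given the past, an iteration returns $n$ with probability $f_n/\sum_iu^Q_i$, which is proportional to $p_n$. Exactness thus follows once we know that the number $N$ of iterations is finite.

For each $d$, apply Lemma 4 on both sides of the mode, with the final $\alpha$ of the corresponding search. This gives at most $C2^d$ nonrandom cells, which we call the cells of depth $d$. Let $W_d$ be the set of nonzero integers outside them.

On the positive side, $W_d$ consists of the exceptional set, at most $\epsilon L$ points strictly between $\alpha$ and $\beta$, and the points $n\ge\beta$. After the search, the last group has $u^Q_n\le\min(\epsilon,e^{1-n/L})$. The negative side is similar. Hence, from iteration $2^d$ on,

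$$\sum_{n\in W_d}u^Q_n\le C4^{-d}L+C\epsilon L\log(1/\epsilon)\le C4^{-d}L. \tag{3}$$

Say that the candidate $Y$ of iteration $j$ is *covered at depth* $d$ if $j\ge2^d$, and $Y$ lies either in $W_d$ or in a cell of depth $d$ that already holds three points of $Q$. Given the past, the probability of drawing and rejecting $n$ is at most $(u^Q_n-f_n)/Z$. By (3), Lemma 4 and $L\le500Z$, the conditional probability of drawing and rejecting a candidate covered at depth $d$ is at most $C4^{-d}$.

Fix $t$, and let $D=\lfloor\log_2t\rfloor$. Let $d_j$ be the largest $d\le D$ at which the $j$-th candidate is covered, with $d_j=0$ if there is none. Then

$$\mathbb P\{\text{iteration }j\text{ rejects and }d_j=d\mid\text{past}\}\le C4^{-d}, \tag{4}$$

the case $d=0$ being trivial.

Every rejected candidate is a new point of $Q$, because $u^Q=f$ on $Q$. A rejected candidate that is not covered at depth $d$ either precedes iteration $2^d$, or enters a cell of depth $d$ holding fewer than three points. So there are at most $C2^d$ such candidates. On the event $N>t$, we obtain

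$$\sum_{j=1}^t(D-d_j)=\sum_{d=1}^D\#\{j\le t:d_j<d\}\le Bt$$

for an absolute integer constant $B$. At most $\binom{Bt+t}{t}\le2^{(B+1)t}$ sequences $(d_1,\dots,d_t)$ satisfy this inequality. By (4), each occurs jointly with $N>t$ with probability at most $C^t4^{-Dt+Bt}$. Since $4^{-D}\le4/t^2$,

$$\mathbb P\{N>t\}\le(C/t)^{2t}.$$

It remains to count the calls made by the searches. Each bisection step reduces $\beta-\alpha-1$ to at most half its value, so the search at depth $d$ makes at most $C(d+1)$ calls. The first $j$ iterations therefore make at most $j+C\log^2(2j)$ calls.

For large $t$, put $j=t-1-\lceil C\log^2(2t)\rceil$, so that $j\ge t/2$. Then

$$\mathbb P\{T\ge t\}\le\mathbb P\{N>j\}\le C^t\,t^{-2t}\,t^{2(t-j)},$$

and the last factor is $e^{O(\log^3t)}$. Enlarging $C$ absorbs this factor and covers small $t$. $\square$

The envelope $u^Q$ is piecewise geometric, so iteration $j$ takes a number of elementary real operations that is polynomial in $j$. The expected total time is thus uniformly bounded as well.

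The last generator uses the step box. It carries out the acceptance test by dynamic thinning (see Shanthikumar, 1985, and Devroye, 1986, Chapter VI), scanning from the candidate toward the mode. The envelope is

$$g_n=\min\big(1,\,e^{1/2-|n|/(4L)}\big),\qquad\text{with}\quad4L\le\sum_ng_n\le13L .$$

We describe the positive side, the other being symmetric. The answers $\rho_i=p_i/p_{i-1}$ are nonincreasing in $i$. Put

$$\theta_i=1-\rho_i,\qquad\theta_i^*=1-\rho_i\,g_{i-1}/g_i .$$

For $i\le2L$, these two numbers agree. For $i>2L$, Lemma 1 gives $\rho_i^{2L}\le f_{2L}\le1/e$, so $\rho_ig_{i-1}/g_i\le\sqrt{\rho_i}$. In both cases,

$$\theta_i/2\le\theta_i^*\le\theta_i,\qquad\text{and}\qquad\prod_{i=1}^n(1-\theta^*_i)=f_n/g_n. \tag{5}$$

```
repeat
    generate Y with probabilities proportional to g.
    i ← |Y| + 1, θ ← 1, Accept ← true.
    while Accept and θ > 0 do
        generate G geometric on {1,2,...} with success probability θ.
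        i ← i − G; if i ≤ 0 then leave the while loop.
        call the box at distance i from the mode, on the side of Y.
        if U θ < θ*_i then Accept ← false.
        θ ← θ_i.
until Accept.
return Y.
```

THEOREM 5. *For every log-concave law, given the mode and a scale, this generator is exact and satisfies*

$$\mathbb P\{T\ge t\}\le Ce^{-ct},\qquad t\ge1 .$$

PROOF. Take $Y\ge0$. The scan can be realized with independent uniform variates $U_Y,\dots,U_1$. It moves to the next lower index $i$ with $U_i<\theta$, and rejects there if $U_i<\theta_i^*$. The current $\theta$ dominates all remaining $\theta^*_i$, so no index with $U_i<\theta_i^*$ is skipped. By (5), $Y$ is accepted with probability $f_Y/g_Y$. The generator is therefore exact, and each iteration accepts with probability at least $Z/(13L)\ge1/6500$.

Let $K$ be the number of calls in one iteration. A call after the first is *low* if the current $\theta$ is at most $1/L$. Otherwise, it is *level* if $\theta_i\ge\theta/2$, and *steep* if $\theta_i<\theta/2$. We bound the three counts in turn.

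Low calls occur only at indices with $U_i<1/L$. Their number $K_0$ thus satisfies $\mathbb E(9/8)^{K_0}\le\mathbb Ee^{|Y|/(8L)}\le C$.

Given the past and its location, a level call rejects with probability $\theta_i^*/\theta\ge1/4$. So the probability of more than $r$ level calls is at most $(3/4)^r$.

For steep calls, we use the randomness of $Y$. The sets $J_s=\{i\ge1:2^s\le L\theta_i<2^{s+1}\}$ are intervals. If there are more than $r$ steep calls, then $Y\in J_s$ for some $s\ge r$, and the scan passes below the left endpoint $y_s$ of $J_s$. By (5), this requires $U_i\ge2^{s-1}/L$ for $y_s\le i\le Y$. Since $\mathbb P\{Y=n\}\le1/(4L)$, each side of the mode contributes probability at most

$$\frac1{4L}\sum_{s\ge r}\ \sum_{n\in J_s}\Big(1-\frac{2^{s-1}}L\Big)^{n-y_s+1}\le\frac1{4L}\sum_{s\ge r}2^{1-s}L=2^{-r}.$$

All three counts have uniformly geometric tails, so $\mathbb Ee^{cK}\le C$. The iterations are independent and identically distributed. For every integer $j\ge0$, Markov's inequality gives

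$$\mathbb P\{T\ge t\}\le(1-1/6500)^j+C^je^{-ct}.$$

Take $j=\lfloor\gamma t\rfloor$ for a small absolute constant $\gamma>0$. $\square$

## Generators for the Bessel distribution

A mode of the Bessel law is $m=\lfloor(\sqrt{a^2+\nu^2}-\nu)/2\rfloor$ (Yuan and Kalbfleisch, 2000). A scale is

$$L=21\max\big(4,\lfloor\sqrt m\rfloor\big).$$

For $m\ge16$, this follows from Lemma 2. For $m<16$, note that $p_n/p_{n-1}\le(m+1)/n\le1/2$ when $n\ge32$, so $1\le Z\le33$.

Uniformly over $\nu>-1$ and $a>0$, we thus have three generators. With $I_\nu$ and $\Gamma$, the time is bounded. With $\Gamma$ alone, the number of evaluated probabilities has tail at most $(C/t)^{2t}$. With neither, the total time has a geometric tail. By Theorems 1 and 2, a method valid for all log-concave laws can improve the last two bounds only in their constants.

## Generation in parallel

Suppose that $M$ independent runs proceed in lockstep and share no information, as on a vector processor. The cost is then the largest number of calls, $T^*=\max(T_1,\dots,T_M)$. For every integer $t\ge1$, and runs on the same law,

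$$t\Big(1-\big(1-\mathbb P\{T\ge t\}\big)^M\Big)\le\mathbb ET^*\le t+M\sum_{s>t}\mathbb P\{T\ge s\}.$$

For the value box without $p_m$, insert Theorems 1 and 4 with $t=\lfloor(1\pm\delta)\log M/(2\log\log M)\rfloor$, where $\delta>0$ is arbitrarily small. As $M\to\infty$, the optimal worst-case value of $\mathbb ET^*$ is asymptotic to

$$\frac{\log M}{2\log\log M},$$

whether or not $k$ moments are supplied. With $p_m$, it is at most $21$. For the step box, Theorems 2 and 5, with $t$ proportional to $\log M$, show that it is $\Theta(\log M)$.
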